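# The Running Time of Two-Phase Training in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-phase algorithm of Kawaguchi and Sun trains a network freely, adds Gaussian noise of size $\rho$ to its hidden layers, and finishes on the output layer. It reaches a global minimum almost surely, but the constant in its rate was left unestimated. We ask how long the second phase takes after an arbitrary first phase. For a softplus last hidden layer, we bound this time at every width that can give full rank, down to $n-1$ units for $n$ samples. If the inputs of that layer have polynomial interpolation degree $N\ge3$, the worst-case time scale is $\rho^{-2(N+1)}$ up to logarithms. For narrow networks of fixed depth, with separated data and bounded pre-activations, the time is quasi-polynomial, and no polynomial bound holds. Averaging over the noise gives a different answer. With $H\ge3$ hidden layers, the expected loss after $t$ steps is $\exp(-\Theta((\ln t)^{2/H}))$ and the expected training time is infinite, whatever the first phase has learned. Batch normalization restores a polynomial rate.

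## 1 Introduction

Most convergence proofs for deep networks keep the weights near their random initialization. Kawaguchi and Sun (2021) found a way around this restriction. They let a first phase move the weights anywhere, and then perturb them once. Under their *expressivity condition*, the last hidden layer then has full rank almost surely. Gradient descent on the output layer therefore has optimality gap at most $R^2L_H/(2t)$, where $L_H$ is a smoothness constant and $R$ is the distance to the optimal output weights.

Full rank comes from the fact that a nonzero analytic function has a null zero set. This shows that $R$ is finite and says nothing about its size. The first phase may end at a rank-deficient representation, as in neural collapse (Papyan, Han and Donoho 2020), and the noise must then create all the missing directions. So we ask: *how much conditioning does one perturbation buy?* Our contributions are as follows.

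- We bound the condition number of the perturbed features explicitly, for any first phase and any architecture below the last hidden layer. The power of the noise level is optimal.
- We prove that, at fixed depth, the smoothed complexity of the second phase in narrow fully connected networks is quasi-polynomial and not polynomial.
- We determine the decay of the expected loss. For unit-norm inputs, the constant in the exponent is determined within a factor $2^{1/H}$.
- We show that $R$ has no finite moment of positive order when $H\ge3$, and that batch normalization removes the slow decay.

## 2 Related work

**Full rank by analyticity.** Nguyen and Hein (2017) and Kawaguchi and Sun (2021) show that a layer of width about $n$ has full rank for almost all weights. These statements are qualitative.

**Conditioning at initialization.** Least singular values of feature matrices are bounded by Oymak and Soltanolkotabi (2020), Nguyen and Mondelli (2020), and Karhadkar, Murray and Montúfar (2024). Becchetti, Russo and Skorupinski (2026) treat homogeneous activations on arbitrary separated data, at width $n\,\mathrm{polylog}(n)$ for constant separation. These works use centered weights and concentration around a population kernel. Panigrahi, Shetty and Goyal (2020) show that smooth activations give small eigenvalues on low-dimensional data, and our Theorem 2(ii) adapts their dimension count.

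**Smoothed analysis and flat limits.** Our question is one of smoothed analysis (Spielman and Teng 2004), with the first phase as the adversary. Bhaskara et al. (2019) treat matrices whose columns are polynomials of perturbed vectors. Ge, Wang and Zhao (2019) perturb the data instead of the weights. The link between small eigenvalues and interpolation degree is known for kernels in the flat limit (Barthelmé and Usevich 2021).

**Heavy tails and depth.** Vladimirova et al. (2019) show that units at depth $H$ of a Gaussian network have Weibull-type tails with exponent $2/H$. This is the origin of the exponent in Theorem 3.

**Relation to this paper.** Where they apply, the bounds at initialization give larger singular values than ours. They do not cover arbitrary learned weights, small noise, or minimal width. To our knowledge, Theorem 1 is the first bound for softplus features in that regime, and the expected rate in Theorem 3 has not been determined before.

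## 3 Model

We have $n\ge2$ inputs $x_i\in\mathbb R^{m_x}$, labels $y\in\mathbb R^n$, and a network with $H\ge2$ hidden layers. The last hidden layer is fully connected, with $m$ units and activation $\sigma(z)=\ln(1+e^z)$. Its inputs are $h_1,\dots,h_n\in\mathbb R^d$. Put
$$\phi_i=(h_i,1)\in\mathbb R^D,\qquad D=d+1,\qquad A=\max_i\|\phi_i\|\ge1 .$$
Unit $q$ has parameters $g_q\in\mathbb R^D$ and pre-activations $z_{iq}=\langle g_q,\phi_i\rangle$. With output weights $a$, the feature matrix and the loss are
$$M=[(\sigma(z_{iq}))_{i,q},\ \mathbf 1_n]\in\mathbb R^{n\times(m+1)},\qquad \mathcal L=\tfrac1n\|Ma-y\|^2 .$$
Rank $n$ requires $m\ge n-1$, which we assume. Define
$$k=m-n+2\ge1,\qquad s=\min_{\|v\|=1}\|M^\top v\|,\qquad \kappa=\|M\|_F/s .$$

The lower layers are arbitrary unless we call the network *fully connected*. In that case $h_i^{(0)}=x_i^\top$, $z_i^{(l)}=h_i^{(l-1)}W^{(l)}+b^{(l)}$, $h_i^{(l)}=\sigma(z_i^{(l)})\in\mathbb R^{m_l}$, and $h_i=h_i^{(H-1)}$.

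## 4 Algorithm

We study the method in Theorem 1(i) of Kawaguchi and Sun (2021).

1. **First phase.** Run any training procedure. We treat its endpoint as fixed, and write $a^0$ for its output weights.
2. **Perturbation.** Add $\delta\sim\mathcal N(0,\rho^2I)$ to the hidden parameters, where $0<\rho\le1$.
3. **Second phase.** Run gradient descent on $a$ with their step size $1/L_H$:
$$a^{t+1}=a^t-M^\top(Ma^t-y)/\|M\|_F^2 .$$

Let $\mathcal L_t$ be the loss after $t$ steps of the second phase, and let $R=\min\{\|a-a^0\|:Ma=y\}$. Each step multiplies the residual by $I-MM^\top/\|M\|_F^2$, whose slowest mode contracts by exactly $1-\kappa^{-2}$. Thus $\kappa^2$ is the time scale of the second phase, and
$$\mathcal L_t\le e^{-2t/\kappa^2}\mathcal L_0,\qquad R\le\kappa(\|a^0\|+\|y\|).\tag{1}$$

## 5 Theoretical analysis

We begin with a bound for general networks and then specialize it. Complete proofs are in the Appendix.

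### 5.1 Interpolation condition

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

**Assumption 1** (Interpolation condition). *For some $N,\Lambda\ge1$, there are polynomials $P_1,\dots,P_n$ on $\mathbb R^d$ of degree at most $N$ with $P_i(h_j)=\mathbb 1\{i=j\}$ and $\|P_i\|_1\le\Lambda$.*

We call the least possible $N$ the *interpolation degree*. If the first coordinates of the $h_i$ are pairwise at least $\gamma$ apart, Lagrange's formula gives
$$N=n-1,\qquad \Lambda=(2A/\gamma)^{n-1}.\tag{2}$$

Incoherent representations do much better. Suppose the unit vectors $\hat\phi_i=\phi_i/\|\phi_i\|$ satisfy $|\langle\hat\phi_i,\hat\phi_j\rangle|\le\mu$ for $i\ne j$, with $0<\mu<1$. Take $N=\lceil\ln(2n)/\ln(1/\mu)\rceil$. By diagonal dominance, the matrix $[\langle\hat\phi_i,\hat\phi_j\rangle^N]$ has an inverse $U$ with absolute row sums at most $2$. Then $P_i(h)=\|\phi_i\|^{-N}\sum_jU_{ij}\langle\hat\phi_j,(h,1)\rangle^N$ works with $\Lambda=2D^{N/2}$.

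### 5.2 Running time for general networks

**Theorem 1.** *Fix the layers below $H$, and take probabilities over the perturbation of layer $H$.*

*(i) Suppose Assumption 1 holds. For $B\ge0$ and $0<\beta\le\frac12$, put*
$$Y=\frac{mAD}{k\rho\beta},\qquad G=N\ln(NY)+B+\ln(n\Lambda).$$
*There is an absolute constant $C$ such that, for every first phase,*
$$\mathbb P\Big(\max_{i,q}|z_{iq}|\le B\ \text{ and }\ \kappa>6n^{3/2}m(1+B)^2e^B\Lambda\,(CYG^2)^{N+1}\Big)\le\beta^k .$$

*(ii) Suppose the interpolation degree is $N\ge3$. There are a first-phase endpoint for layer $H$ and a constant $c>0$, both independent of $\rho$, such that $\mathbb P(\kappa\ge c\rho^{-(N+1)})\ge\frac12$ for all small $\rho$.*

The exponent $N+1$ is therefore optimal for *every* configuration of interpolation degree at least three. The bound on the pre-activations can be checked in one forward pass. The factor $e^B$ is necessary, since $\kappa\ge e^{B-1}/\sqrt m$ if all $z_{iq}\le1-B$.

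The theorem allows convolutions, skip connections and full-batch normalization in the lower layers. At the width $m=1.1n$ used by Kawaguchi and Sun, its failure probability is exponentially small in $n$. If $B=O(1)$ and $\mu\le n^{-\Omega(1)}$, it bounds $\kappa$ by a polynomial in $n,m,A,D$ and $1/\rho$.

### 5.3 Example: narrow fully connected networks

The next result assumes nothing about the geometry of the learned representation. It includes the narrow architecture $m_1=\dots=m_{H-1}=m_x$ of Kawaguchi and Sun.

**Theorem 2.** *Consider a fully connected network with $m_x\le m_1\le\dots\le m_{H-1}=d$ and $\|x_i\|\le1$.*

*(i) Suppose $\|x_i-x_j\|\ge\Delta>0$ for $i\ne j$. There is $C=C(H,B,\Delta)$ such that, for every first phase and $0<\beta\le\frac12$,*
$$\mathbb P\Big(\text{all hidden pre-activations lie in }[-B,B]\ \text{ and }\ \ln\kappa>C\ln n\cdot\ln^H\frac{nmd}{\rho\beta}\Big)\le\beta .$$

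*(ii) Let $m_x=d$ be a multiple of $4$, and let $n=2^d$. Suppose the first phase ends with all $n_w$ hidden parameters equal to zero, and $\rho\le1/(2n_w)$. With probability at least $\frac12$, all hidden pre-activations lie in $[-1,1]$ and*
$$\kappa\ge m^{-1/2}(2\rho^{H/2})^{-d/4}.$$

By a volume argument, the unit ball of $\mathbb R^d$ contains $2^d$ points at mutual distance at least $\frac12$. For such data, with $m=n$ and $\rho=n^{-2}$, part (ii) gives $\kappa\ge n^{\Omega(H\ln n)}$. So part (i) cannot be improved to a polynomial bound.

### 5.4 Convergence in expectation

We now fix the problem, drop the restriction on pre-activations, and average over $\delta$.

**Theorem 3.** *Consider a fully connected network with arbitrary widths $m_1,\dots,m_{H-1}\ge1$. Let the inputs be distinct with $\|x_i\|\le r$, and let $y$ be nonconstant. The following hold for every first phase and every $\rho\in(0,1]$.*

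*(i) If $H\ge3$, then with $\Gamma=\frac{H}{2\rho^2}\left(\frac k4\right)^{1/H}$,*
$$\frac{\Gamma}{(1+r^2)^{1/H}}\le\liminf_{t\to\infty}\frac{-\ln\mathbb E\mathcal L_t}{(\ln t)^{2/H}}\le\limsup_{t\to\infty}\frac{-\ln\mathbb E\mathcal L_t}{(\ln t)^{2/H}}\le\Gamma .$$

*(ii) Let $H\ge3$, let $\varepsilon>0$ be smaller than the loss of the best constant predictor, and let $T=\min\{t:\mathcal L_t\le\varepsilon\}$. Then $\mathbb ET^\alpha=\mathbb ER^\alpha=\infty$ for every $\alpha>0$.*

*(iii) If $H=2$, then $\mathbb E\mathcal L_t=O(t^{-c})$ for some $c>0$. The same holds at every depth if full-batch normalization precedes the activation in layers $1,\dots,H-1$.*

In (iii), the normalization has a positive stabilizing constant, and its scales and shifts are perturbed with the other hidden parameters, as in Kawaguchi and Sun (2021).

Almost every run converges geometrically by (1). Yet for $H\ge3$ the average run converges more slowly than every power of $t$, and surplus width helps only through $k^{1/H}$. The bound $R^2L_H/(2t)$ remains valid for almost every $\delta$, but it cannot be averaged over $\delta$. The slow runs are very rare when $\rho$ is small, so the theorem does not predict slow experiments.

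## 6 Proof idea and key challenges

### 6.1 Proof for general networks

At width $n-1$ there is no room for concentration around a kernel. We instead show that, for a unit vector $v$, the function $F(g)=\sum_iv_i\sigma(\langle g,\phi_i\rangle)$ is rarely small. An interpolating polynomial, read as a differential operator in $g$, isolates one term $v_i\sigma^{(N)}(\langle g,\phi_i\rangle)$. Two consecutive derivatives of softplus cannot both be small. So $F$ has a large derivative of order $N$ or $N+1$ wherever the first phase ends, and this limits its sublevel sets.

To handle all $v$ at once, we use a maximum-volume basis, as in Auerbach's lemma, and a union bound of sample-compression type (Littlestone and Warmuth 1986).

### 6.2 Proof for fully connected networks

For Theorem 2, the perturbation makes each narrow layer invertible. We approximate the inverse of the lower layers by a polynomial map and interpolate in input space.

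For Theorem 3, noise of size $\lambda$ in each layer can push $k$ units to pre-activation about $-\lambda^H/\sqrt k$. The remaining columns cannot fit $y$, and the suppressed columns take exponentially long to become useful. The difficulty is to show that no cancellation among the features is a much more likely cause of slowness. This uses the coefficient $1$ of $B$ in the factor $e^B$ of Theorem 1.

## 7 Conclusion

One perturbation gives an explicit running time, governed by polynomial interpolation on the learned representation. The same perturbation makes the expected running time infinite in fully connected networks with three or more hidden layers and no normalization. Two gaps remain: the power of the logarithm in Theorem 2, and the factor $(1+r^2)^{1/H}$ in Theorem 3. Our rates concern the squared loss and a second phase on the output layer. We have not treated a second phase that updates all layers.

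## References

- Barthelmé, S.; Usevich, K. 2021. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*
- Becchetti, L.; Russo, M.; Skorupinski, R. 2026. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855.
- Bhaskara, A.; Chen, A.; Perreault, A.; Vijayaraghavan, A. 2019. Smoothed analysis in unsupervised learning via decoupling. *FOCS*.
- Brudnyi, Yu.; Ganzburg, M. 1973. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.*
- Ge, R.; Wang, R.; Zhao, H. 2019. Mildly overparametrized neural nets can memorize training data efficiently. arXiv:1909.11837.
- Karhadkar, K.; Murray, M.; Montúfar, G. 2024. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630.
- Kawaguchi, K.; Sun, Q. 2021. A recipe for global convergence guarantee in deep neural networks. *AAAI*.
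- Littlestone, N.; Warmuth, M. 1986. Relating data compression and learnability. Manuscript.
- Nguyen, Q.; Hein, M. 2017. The loss surface of deep and wide neural networks. *ICML*.
- Nguyen, Q.; Mondelli, M. 2020. Global convergence of deep networks with one wide layer followed by pyramidal topology. arXiv:2002.07867.
- Oymak, S.; Soltanolkotabi, M. 2020. Towards moderate overparameterization. arXiv:1902.04674.
- Panigrahi, A.; Shetty, A.; Goyal, N. 2020. Effect of activation functions on the training of overparametrized neural nets. *ICLR*.
- Papyan, V.; Han, X. Y.; Donoho, D. 2020. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*.
- Spielman, D.; Teng, S.-H. 2004. Smoothed analysis of algorithms. *J. ACM*.
- Trefethen, L. N. 2013. *Approximation Theory and Approximation Practice*. SIAM.
- Vladimirova, M.; Verbeek, J.; Mesejo, P.; Arbel, J. 2019. Understanding priors in Bayesian neural networks at the unit level. *ICML*.

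# Appendix

We use two classical results.

- **Remez inequality** (Brudnyi and Ganzburg 1973). If $V\subset\mathbb R^D$ is a convex body, $E\subset V$ has positive measure, and $P$ has degree at most $j$, then $\sup_V|P|\le(4D|V|/|E|)^j\sup_E|P|$.
- **Bernstein's theorem** (Trefethen 2013, Theorem 8.2). A function analytic near a compact interval is approximated on it, by polynomials of degree $j$, with uniform error $O(e^{-cj})$ for some $c>0$.

Softplus is holomorphic on $|\operatorname{Im}z|<\pi$. On $|\operatorname{Im}z|\le\pi/2$ we have $\operatorname{Re}e^{-z}\ge0$, so $|\sigma'(z)|=|1+e^{-z}|^{-1}\le1$. By Cauchy's estimate, its Taylor coefficients of positive order at real points are at most $1$ in absolute value. For real $z$,
$$0<\sigma(z)\le\min(e^z,1+|z|),\qquad\sigma'(z)\ge e^{-|z|}/2 .$$
Finally, $\|M\|_F\ge\sqrt n$ because of the last column of $M$.

## A Proof of Theorem 1

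**Lemma 1.** *For real $z$ and $N\ge1$, $\ \mu_N:=\max(|\sigma^{(N)}(z)|,|\sigma^{(N+1)}(z)|)\ge5^{-N}e^{-|z|}$.*

*Proof.* Let $p=\sigma'(z)$. Since $\sigma''=p(1-p)\ge e^{-|z|}/4$, the claim holds for $N=1,2$.

For $j\ge2$ we have $\sigma^{(j)}=Q_j(p)$, where $Q_2=p(1-p)$ and $Q_{j+1}=p(1-p)Q_j'$. By Rolle's theorem, $Q=Q_j$ has only real roots, and they include $0$ and $1$. Wherever $Q\neq0$,
$$Q'^2-QQ''=Q^2\sum_{\text{roots }\zeta}(p-\zeta)^{-2}\ge Q^2\big(p^{-2}+(1-p)^{-2}\big).$$
Multiply by $p^2(1-p)^2$ and rewrite in terms of $\psi=\sigma^{(j)}$ and its $z$-derivatives:
$$\psi'^2-\psi\psi''+(1-2p)\psi\psi'\ge\psi^2\big((1-p)^2+p^2\big)\ge\psi^2/2 .$$
If $|\psi'|$ and $|\psi''|$ were both below $|\psi|/5$, the left side would be below $\frac{11}{25}\psi^2$, a contradiction. Hence $\mu_{j+1}\ge\mu_j/5$. ∎

**Lemma 2.** *Let $f$ be holomorphic near the strip $|\operatorname{Im}x|\le1$, with $|f'|\le n$ on the strip. Let $X$ be a real Gaussian with standard deviation $\nu$. For $j\ge1$, $0<\varepsilon\le1$, $\omega>0$ and any integer $K\ge j+\log_2(n/\varepsilon)$,*
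$$\mathbb P\big(|f(X)|\le\varepsilon,\ |f^{(j)}(X)|\ge\omega\big)\le8K^2(2+1/\nu)(\varepsilon/\omega)^{1/j}.$$

*Proof.* If $\omega<2\cdot j!\,4^j\varepsilon$, then $(\varepsilon/\omega)^{1/j}\ge1/(8j)$ and the bound is trivial. Assume otherwise.

Partition $\mathbb R$ into intervals $I$ of length $\frac12$. Let $f_K$ be the Taylor polynomial of degree $K$ at the midpoint of $I$. The Taylor coefficients of positive order are at most $n$. So $|f-f_K|\le n2^{-K}\le\varepsilon$ on the disc of radius $\frac12$, and $|f^{(j)}-f_K^{(j)}|\le j!\,4^j\varepsilon$ on $I$.

A point $x\in I$ in the event therefore has $|f_K(x)|\le2\varepsilon$ and $|f_K^{(j)}(x)|\ge\omega/2$. Let $Z$ be the set of complex roots of $f_K$. For $x\notin Z$, differentiating the factorization of $f_K$ gives
$$|f_K^{(j)}(x)|\le|f_K(x)|\,\big(K/\operatorname{dist}(x,Z)\big)^j .$$
Hence $\operatorname{dist}(x,Z)\le4K(\varepsilon/\omega)^{1/j}$. Such points have measure at most $8K^2(\varepsilon/\omega)^{1/j}$ in $I$.

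The supremum of the Gaussian density on $I$ is at most its average on $I$ plus its variation on $I$. These suprema sum to at most $2+1/\nu$. ∎

**Lemma 3.** *Suppose Assumption 1 holds. Let $g\sim\mathcal N(g^0,\rho^2I_D)$ with $g^0$ arbitrary, let $\|v\|=1$, and let $F(g)=\sum_iv_i\sigma(\langle g,\phi_i\rangle)$. For $0<\varepsilon\le1$ and $K=N+1+\lceil\log_2(n/\varepsilon)\rceil$,*
$$\mathbb P\big(|F(g)|\le\varepsilon,\ \max_i|\langle g,\phi_i\rangle|\le B\big)\le p(\varepsilon):=\frac{C_0ADK^2}{\rho}\big(\sqrt n\,\Lambda e^B\varepsilon\big)^{1/(N+1)},$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $\omega=5^{-N}e^{-B}/(\sqrt n\Lambda)$. We may assume $\varepsilon\le\omega$, since otherwise $p(\varepsilon)\ge1$ for $C_0\ge5$.

Choose $i$ with $|v_i|\ge n^{-1/2}$. For $j\in\{N,N+1\}$, homogenize $P_i$ to degree $j$ using the last coordinate, and call the result $P_i^{[j]}$. Then
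$$P_i^{[j]}(\partial)F(g)=\sum_lv_lP_i(h_l)\,\sigma^{(j)}(\langle g,\phi_l\rangle)=v_i\,\sigma^{(j)}(\langle g,\phi_i\rangle).$$
By Lemma 1, the event is covered by $E_N\cup E_{N+1}$. Here $E_j$ is the event that $|F(g)|\le\varepsilon$ and some partial derivative of $F$ of order $j$ is at least $\omega$ in absolute value.

Fix $g\in E_j$. The directional derivative $\partial_u^jF(g)$ is a homogeneous polynomial of degree $j$ in $u$. By polarization, its largest absolute value on the unit ball is at least $(j!/j^j)\omega\ge e^{-j}\omega$. By the Remez inequality, its absolute value exceeds $\omega/(24D)^j$ on at least half of the ball. Fubini's theorem and homogeneity give
$$\mathbb P(E_j)\le2\sup_{\|u\|=1}\mathbb P\big(|F(g)|\le\varepsilon,\ |\partial_u^jF(g)|\ge\omega/(24D)^j\big).$$

Fix $u$ and condition on the component $g_\perp$ of $g$ orthogonal to $u$. Apply Lemma 2 to $f(x)=F(g_\perp+xu/A)$, with $\nu=A\rho$ and derivative threshold $\omega/(24AD)^j$. This yields
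$$\mathbb P(E_j)\le1152\,ADK^2\rho^{-1}(\varepsilon/\omega)^{1/j}.$$
Finally, $(\varepsilon/\omega)^{1/j}\le(\varepsilon/\omega)^{1/(N+1)}\le5(\sqrt n\Lambda e^B\varepsilon)^{1/(N+1)}$. ∎

**Proof of Theorem 1(i).** Let $c_1,\dots,c_m$ be the projections onto $\mathbf 1^\perp$ of the first $m$ columns of $M$. Put
$$s_0=\min\{\|M^\top v\|:v\perp\mathbf 1,\ \|v\|=1\}.$$
For each set $S$ of $n-2$ units, choose a unit vector $v_S\in\mathbf 1^\perp$ orthogonal to $(c_q)_{q\in S}$, as a measurable function of these columns. We claim that
$$\text{some }S\text{ satisfies }|\langle v_S,c_q\rangle|\le\sqrt n\,s_0\text{ for all }q.\tag{3}$$

If $s_0=0$, take $S$ whose columns span all the $c_q$. Otherwise choose $n-1$ of the $c_q$ spanning the largest volume, and let $c_1^*,\dots,c_{n-1}^*$ be their dual basis in $\mathbf 1^\perp$. Cramer's rule gives $|\langle c_i^*,c_q\rangle|\le1$ for all $i,q$. Expanding a minimizer for $s_0$ in the dual basis gives $1\le\sqrt n\,s_0\max_i\|c_i^*\|$. The longest $c_i^*$, once normalized, equals $\pm v_S$, where $S$ consists of the other $n-2$ chosen units. This proves (3).

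The $k$ units outside $S$ are independent of each other and of $v_S$. Lemma 3 and a union bound give
$$\mathbb P\big(\max|z_{iq}|\le B,\ s_0\le\varepsilon/\sqrt n\big)\le\binom mkp(\varepsilon)^k\le\big(em\,p(\varepsilon)/k\big)^k.\tag{4}$$
Take $1/\varepsilon=\sqrt n\Lambda e^B(CYG^2)^{N+1}$. Then $em\,p(\varepsilon)/k=eC_0\beta K^2/(CG^2)$. Since $G\ge N$ and $N\ln G=N\ln N+N\ln(G/N)\le2G$, we have $K\le C_1(1+\ln C)G$ with $C_1$ absolute. For a large absolute $C$, the right side of (4) is thus at most $\beta^k$.

It remains to compare $s$ with $s_0$. Write a unit vector as $v=\alpha\mathbf 1/\sqrt n+v'$ with $v'\perp\mathbf 1$. The last column of $M$ gives $|\alpha|\le\|M^\top v\|/\sqrt n$. Therefore
$$s_0\le s_0\|v'\|+s_0|\alpha|\le\|M^\top v\|+2|\alpha|\|M\|_F\le3\|M\|_F\|M^\top v\|/\sqrt n .$$
If $\max|z_{iq}|\le B$ and $s_0>\varepsilon/\sqrt n$, it follows that $\kappa\le3\|M\|_F^2/\varepsilon\le6nm(1+B)^2/\varepsilon$. ∎

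**Proof of Theorem 1(ii).** By minimality of $N$, some unit vector $v$ satisfies $\sum_iv_iP(h_i)=0$ for every $P$ of degree below $N$. Since $N\ge3$, the function $\sigma^{(N-1)}$ vanishes at $\pm\infty$, so $\sigma^{(N)}$ has a real zero $b$. Let every unit end the first phase with zero weights and bias $b$.

Then $z_{iq}-b$ is an affine function of $h_i$. By Markov's inequality, with probability at least $\frac12$, all $|z_{iq}-b|\le\xi:=A\rho\sqrt{2mD}$. Expand $\sigma$ at $b$. The terms of order below $N$ are annihilated by $v$, and the term of order $N$ is zero. For $\xi\le\frac12$ we obtain $s\le2\sqrt{nm}\,\xi^{N+1}$, and $\kappa\ge\sqrt n/s$. ∎

## B Proof of Theorem 2

**Proof of (i).** Put $Q=nmd/(\rho\beta)\ge4$, $\ell=\ln Q$ and $m_0=m_x$. Implied constants depend only on $H,B,\Delta$.

*Step 1: inverting the affine maps.* For $l<H$, let $V_l$ be the square matrix formed by the first $m_{l-1}$ columns of $W^{(l)}$. Each column of $V_l$ is within $\theta\rho$ of the span of the others with probability at most $\theta$. The reciprocals of these distances are the row norms of $V_l^{-1}$. Take $\theta=\beta/(2dH)$. Then, except with probability $\beta/2$, all entries of all the $V_l^{-1}$ are at most $Q^{O(1)}$ in absolute value.

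Fix lower layers with this property and with pre-activations in $[-B,B]$. The affine map
$$\Theta_l(z)=h_1^{(l-1)}+(z-z_1^{(l)})_{1:m_{l-1}}V_l^{-1}$$
has coefficients bounded by $Q^{O(1)}$, and it sends $z_i^{(l)}$ to $h_i^{(l-1)}$ for every $i$.

*Step 2: inverting the activations.* The function $\sigma^{-1}$ is analytic near $I=[\sigma(-B-1),\sigma(B+1)]$. Let $\eta=Q^{-C'}$. By Bernstein's theorem, some polynomial $\pi$ of degree $O(\ell)$ is within $\eta$ of $\sigma^{-1}$ on $I$. It is bounded on $I$, so its Chebyshev expansion gives $\|\pi\|_1\le e^{O(\ell)}$.

Put $\Psi_l=\Theta_l\circ\pi$, with $\pi$ acting coordinatewise, and $\Psi=\Psi_1\circ\dots\circ\Psi_{H-1}$. Suppose the input of $\Psi_l$ is within $\eta'$ of $h_i^{(l)}$, where $\eta'$ is small enough that its coordinates lie in $I$. Then the output is within $Q^{O(1)}(\eta+\eta')$ of $h_i^{(l-1)}$, with an exponent independent of $C'$. For a large constant $C'$, the points $\hat x_i=\Psi(h_i)$ therefore satisfy $\|\hat x_i-x_i\|\le\Delta/4$.

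Composition of polynomials obeys
$$\|P(U_1,U_2,\dots)\|_1\le\|P\|_1\max(1,\|U_1\|_1,\|U_2\|_1,\dots)^{\deg P}.$$
Hence each coordinate of $\Psi$ has degree $O(\ell^{H-1})$ and coefficient norm $e^{O(\ell^{H-1})}$.

*Step 3: interpolation.* The $\hat x_i$ have mutual distances between $\Delta/2$ and $3$. Define
$$\tilde P_i(h)=\big(1-\|\Psi(h)-\hat x_i\|^2/9\big)^{\lceil36\Delta^{-2}\ln(2n)\rceil}.$$
Then $\tilde P_i(h_i)=1$, and $0\le\tilde P_i(h_j)\le1/(2n)$ for $j\ne i$. The matrix $[\tilde P_i(h_j)]$ thus has an inverse with absolute row sums at most $2$. Applying this inverse to $(\tilde P_i)_i$ verifies Assumption 1 with $N,\ln\Lambda=O(\ell^{H-1}\ln n)$.

Now apply Theorem 1(i) with $\beta/2$. Since $A,Y,G\le Q^{O(1)}$, its bound reads $\ln\kappa=O(\ell^H\ln n)$. ∎

**Proof of (ii).** With probability at least $\frac12$, we have $\|\delta\|^2\le2n_w\rho^2\le\rho$. On this event, induction over the layers bounds each pre-activation by $\sqrt{\rho(1+2d)}\le1$, because $\sigma(1)^2<2$. Each layer is $\sqrt\rho$-Lipschitz, so
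$$|z_{iq}-z_{1q}|\le\xi:=2\rho^{H/2}\le\tfrac12 .$$

Polynomials of degree at most $d/4$ on $\mathbb R^d$ form a space of dimension $\binom{5d/4}{d/4}\le(5e)^{d/4}<2^d$. So some unit vector $v$ annihilates their values at $h_1,\dots,h_n$. Expanding $\sigma$ at $z_{1q}$ gives $|\sum_iv_i\sigma(z_{iq})|\le\sqrt n\,\xi^{d/4}$. Also $v\perp\mathbf 1$. Hence $s\le\sqrt{nm}\,\xi^{d/4}$. ∎

## C Proof of Theorem 3

In this section, implied constants may depend on the data, the architecture, the first phase, $\rho$, and a fixed $\eta\in(0,1)$. They do not depend on $t$ or $\delta$. For $1\le l<H$ put
$$\gamma_0=\min_{i\ne j}\|x_i-x_j\|,\qquad\gamma_l=\min_{i\ne j}|h_{i1}^{(l)}-h_{j1}^{(l)}|,\qquad B_l=\max_i\|z_i^{(l)}\|_\infty .$$

### C.1 Upper bound on the expected loss in (i)

Given the earlier layers, $z_{i1}^{(l)}-z_{j1}^{(l)}$ is Gaussian with standard deviation at least $\rho\gamma_{l-1}$. Thus all $\gamma_l>0$ almost surely. Moreover, except with probability $Hn^2\theta$,
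$$\gamma_l\ge\tfrac12\theta\rho\,e^{-B_l}\gamma_{l-1}\qquad(1\le l<H).\tag{5}$$

Let $\delta_l$ be the perturbation of layer $l$. For a suitable constant $c$, both $\|z_i^{(l)}\|$ and $\|(h_i^{(l)},1)\|$ are at most $(c+\|\delta_l\|)\|(h_i^{(l-1)},1)\|$, and $\sum_q\|g_q\|^2\le(c+\|\delta_H\|)^2$. The AM–GM inequality then gives
$$\sum_{q=1}^m\max_iz_{iq}^2\le A^2\sum_q\|g_q\|^2\le(1+r^2)\big(c+\|\delta\|/\sqrt H\big)^{2H}.\tag{6}$$

Set
$$B=\tfrac{1-\eta}{2}\ln t,\qquad\theta=e^{-B^{3/4}},\qquad r_t=\sqrt H\left[\Big(\frac{kB^2}{1+r^2}\Big)^{1/(2H)}-c\right].$$
Let $\mathcal G$ be the event on which the following three statements hold:

1. $\|\delta\|\le r_t$.
2. The inequalities (5) hold.
3. No set of $n-1$ units of layer $H$ falls in the exceptional event of Theorem 1(i). The theorem is applied to those units alone, with $\beta=\theta$, and with $N,\Lambda$ from (2) for $\gamma=\gamma_{H-1}$.

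The last two statements fail with probability $O(\theta)$. This is negligible because $2/H<3/4$. The Gaussian tail of $\|\delta\|$ gives
$$\mathbb P(\mathcal G^c)\le e^{-(1+o(1))r_t^2/(2\rho^2)}=\exp\Big(-\frac{(1-\eta)^{2/H}\Gamma+o(1)}{(1+r^2)^{1/H}}(\ln t)^{2/H}\Big).$$

On $\mathcal G$, the quantities $A$ and $B_l$ are $O(B^{(H-1)/H})$. So (5) gives $\gamma_{H-1}\ge e^{-o(B)}$, and $\Lambda\le e^{o(B)}$. By (6), at most $k-1$ units have a pre-activation outside $[-B,B]$. At least $m-k+1=n-1$ units remain.

Let $M'$ consist of $n-1$ of these columns and $\mathbf 1$. By the third statement, $\kappa(M')\le e^{B+o(B)}$. Since $s(M)\ge s(M')\ge1/\kappa(M')$ and $\|M\|_F=O(B)$, we get $\kappa^2\le t^{1-\eta+o(1)}$.

The loss $\mathcal L_0$ grows at most polynomially in $\|\delta\|$, so all its moments are finite. By (1) and Hölder's inequality, for large $t$,
$$\mathbb E\mathcal L_t\le e^{-t^{\eta/2}}\,\mathbb E\mathcal L_0+O\big(\mathbb P(\mathcal G^c)^{1-\eta}\big).$$
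Letting $\eta\to0$ proves the first inequality in (i).

### C.2 Lower bound on the expected loss in (i), and part (ii)

*Step 1: the output weights move slowly.* Each step decreases $\|Ma^t-y\|^2$ by at least $\|M\|_F^2\|a^{t+1}-a^t\|^2$. The squared step lengths therefore sum to at most $(\|a^0\|+\|y\|)^2$, and $\|a^t\|=O(\sqrt t)$ uniformly in $\delta$. For every unit vector $v$,
$$\sqrt{n\mathcal L_t}\ge|\langle v,y\rangle|-O(\sqrt t)\,\|M^\top v\|.\tag{7}$$

*Step 2: suppressing units.* Let $k'\in\{k,m\}$, and define $\lambda$ by $\lambda^H=\sqrt{k'}\,\frac{1+\eta}2\ln t$. Fix a vector $\xi$ with $|\langle\xi,x_i-x_j\rangle|\ge2\|x_i-x_j\|$ for all $i\ne j$. A large multiple of a generic vector will do.

Consider the parameters of the layers below $H$, together with those of units $1,\dots,k'$ in layer $H$. Define a target value for them as follows:

- The first unit of layer $1$ has weights $\xi$ and bias $\lambda$.
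- $W_{11}^{(l)}=\lambda$ for $2\le l<H$.
- $W_{1q}^{(H)}=-\lambda/\sqrt{k'}$ for $q\le k'$.
- All other entries are zero.

Let $\mathcal E$ be the event that these parameters, after perturbation, are within distance $1$ of the target. The target has squared norm $H\lambda^2+O(1)$, so
$$\mathbb P(\mathcal E)\ge\exp\big(-H\lambda^2/(2\rho^2)-O(\lambda)\big).\tag{8}$$

On $\mathcal E$, for large $t$ and $1\le l<H$,
$$\|h_i^{(l)}\|=O(\lambda^l),\quad\|h_i^{(l)}-h_j^{(l)}\|=O(\lambda^{l-1}),\quad h_{i1}^{(l)}=\lambda^l+O(\lambda^{l-1}),\quad\gamma_l=\Omega(\lambda^{l-1}).$$
For $l=1$ this follows from the choice of $\xi$. For the induction step, the next weight matrix is $\lambda e_1e_1^\top+O(1)$ and the next bias is $O(1)$. Also $\sigma$ is $1$-Lipschitz, with $\sigma'\ge\frac12$ and $\sigma(z)=z+O(1)$ on $[0,\infty)$.

It follows that $z_{iq}=-\lambda^H/\sqrt{k'}+O(\lambda^{H-1})$ for $q\le k'$. Hence
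$$\sigma(z_{iq})\le t^{-(1+\eta)/2+o(1)}\qquad(q\le k').\tag{9}$$

*Step 3: proof of (ii).* Take $k'=m$, and let $v$ be the normalized projection of $y$ onto $\mathbf 1^\perp$. Then $\langle v,y\rangle^2/n$ is the loss of the best constant predictor. On $\mathcal E$, (7) and (9) give $\mathcal L_t>\varepsilon$ for large $t$. The loss is nonincreasing, so $T>t$.

Any solution of $Ma=y$ has $\|a\|\ge|\langle v,y\rangle|/\|M^\top v\|$, so also $R\ge\sqrt t$ on $\mathcal E$ for large $t$. For $H\ge3$, (8) gives $\mathbb P(\mathcal E)\ge t^{-o(1)}$. This proves (ii).

*Step 4: the remaining units do not fit $y$.* Now take $k'=k$, and fix parameters in $\mathcal E$. By (2), Assumption 1 holds with $N=n-1$ and $A,\Lambda\le\lambda^{O(1)}$. Expose the other $n-2$ units one at a time. Before each exposure, choose a unit vector orthogonal to $\mathbf 1$, to $y$, and to the columns already exposed in this step.

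The next unit has $\|g_q\|\le1/A$, and hence all pre-activations in $[-1,1]$, with probability at least $\lambda^{-C_2}$ for a constant $C_2$. Apply Lemma 3 to the chosen vector, with $B=1$ and threshold $\lambda^{-C_3}$. For a large constant $C_3$, its bound is at most $\frac12\lambda^{-C_2}$. So with probability at least $\frac12\lambda^{-C_2}$, the new column is bounded and is at distance at least $\lambda^{-C_3}$ from the span of $\mathbf 1$, $y$ and its predecessors.

All $n-2$ exposures succeed with probability at least $\lambda^{-O(1)}$. Since $y$ is nonconstant, the square matrix formed by $\mathbf 1$, $y$ and these columns then has determinant at least $\lambda^{-O(1)}$ in absolute value. Its entries are bounded. Thus the unit normal $v$ to $\mathbf 1$ and these $n-2$ columns satisfies $|\langle v,y\rangle|\ge\lambda^{-O(1)}$.

For this $v$, only the suppressed units contribute to $M^\top v$. By (7) and (9), $\mathcal L_t\ge\lambda^{-O(1)}$. With (8),
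$$\mathbb E\mathcal L_t\ge\exp\big(-H\lambda^2/(2\rho^2)-O(\lambda)\big)=\exp\Big(-\big((1+\eta)^{2/H}\Gamma+o(1)\big)(\ln t)^{2/H}\Big).$$
Letting $\eta\to0$ completes the proof of (i).

### C.3 Proof of (iii)

For large $u$, put $\theta=\beta=e^{-u}$. Consider the event $\|\delta\|^2\le u$, which fails with probability $e^{-\Omega(u)}$.

If $H=2$, all pre-activations are $O(u)$ on this event. By (5), $\gamma_1\ge e^{-O(u)}$ except with probability $O(\theta)$.

With batch normalization, each normalized value is at most $\sqrt n$ in absolute value, and the scales and shifts are $O(\sqrt u)$. The pre-activations are therefore $O(\sqrt u)$ below layer $H$ and $O(u)$ in layer $H$, at any depth. The normalizing denominators are $O(u)$. Except with probability $H\theta$, the scale of the first unit in each normalized layer is at least $\theta\rho$ in absolute value. So (5) holds with an extra factor $\Omega(\theta\rho/u)$, and again $\gamma_{H-1}\ge e^{-O(u)}$ except with probability $O(\theta)$.

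In both cases, apply (2) and Theorem 1(i) with $B=O(u)$. This gives $\kappa\le e^{C_4u}$ for a constant $C_4$, except with probability $e^{-\Omega(u)}$. Take $u=(\ln t)/(4C_4)$. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb E\mathcal L_t\le e^{-2\sqrt t}\,\mathbb E\mathcal L_0+(\mathbb E\mathcal L_0^2)^{1/2}\,t^{-\Omega(1)}.\qquad∎$$
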